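# Computational limits of model-adapted Fourier sampling under learning with errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G:\mathbb R^k\to\mathbb R^n$ be a ReLU network of depth $d$ with local coherence vector $\boldsymbol\alpha$, and put $H=kd\log(en/k)$. Berk et al. showed that $O(\|\boldsymbol\alpha\|_2^2H)$ model-adapted Fourier measurements determine every signal in the range of $G$, against $O(n\|\boldsymbol\alpha\|_\infty^2H)$ for uniform sampling. We ask whether such measurements can be found. Assuming that learning with errors is hard for polynomial-size circuits, we prove that no efficient nonadaptive method improves on the uniform bound for exact recovery in the worst case. This holds even if the method reads the weights, the signal has a Gaussian latent code, and the decoder is computationally unbounded. For relative error $\delta$, the worst-case requirement is of order $H\min\{n\|\boldsymbol\alpha\|_\infty^2,\|\boldsymbol\alpha\|_2^2/\delta^2\}$. It is attained by the better of uniform sampling and the Monte Carlo heuristic of Berk et al., used with a constrained decoder. The lower bounds need $n^\gamma\le kd\le n^{1-\gamma}$ for a fixed $\gamma>0$, $d\ge36/\gamma$, and budgets up to $n^{1-3/d}$. In this range the construction also shows, unconditionally, that the $k^2d^2$ rate for incoherent networks is optimal for nonadaptive sampling.

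## 1 Introduction

In generative compressed sensing [1], a signal $\boldsymbol x_0\in\mathbb R^n$ lies in or near the range of a neural network and is to be reconstructed from $m\ll n$ linear measurements. In applications such as MRI, each measurement is a row $\boldsymbol f_j^*$ of a Fourier matrix $F$, so designing the experiment means choosing rows. This paper is about the cost of choosing them well. We use the model of [2, 3], with $\sigma(z)=\max\{z,0\}$.

**Definition 1.1 (Generative Network).** A $(k,d,n)$-generative network is a map $G(\boldsymbol z)=W^{(d)}\sigma(\cdots\sigma(W^{(1)}\boldsymbol z))$ from $\mathbb R^k$ to $\mathbb R^n$, with $k\ge2$ and all hidden widths between $k$ and $n$.

The set $\mathcal T=\mathcal R(G)-\mathcal R(G)$ of differences of generated signals is a finite union of convex cones. Let $\Delta(\mathcal T)$ be the union of their linear spans.

**Definition 1.2 (Local Coherences).** The vector $\boldsymbol\alpha$ has entries $\alpha_j=\sup\{|\boldsymbol f_j^*\boldsymbol v|:\boldsymbol v\in\Delta(\mathcal T),\ \|\boldsymbol v\|_2\le1\}$.

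Write $H:=kd\log(en/k)$. Berk et al. [3] proved that $O(\|\boldsymbol\alpha\|_2^2H)$ rows, drawn with probabilities $\alpha_j^2/\|\boldsymbol\alpha\|_2^2$, determine every signal in the range with high probability. The earlier bound for uniform sampling is $O(n\|\boldsymbol\alpha\|_\infty^2H)$ [2]. The better bound requires knowing $\boldsymbol\alpha$, for which [3] reports no tractable algorithm. The experiments there use a Monte Carlo substitute that the theorem does not cover.

Hardness of computing $\boldsymbol\alpha$ would not settle the matter, since good rows might be found in some other way. We therefore allow any method.

**Definition 1.3 (Sampler and Decoder).** A *sampler* receives the weights of $G$ and random coins, and selects $m$ rows of $F$.

- It is *adaptive* if each choice may depend on the values measured so far, and *nonadaptive* otherwise.
- It is *efficient* if it is implemented by Boolean circuits of size $n^{O(1)}$, with real inputs rounded to $n^{O(1)}$ bits.

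A *decoder* is an arbitrary, possibly randomized, map from the weights, coins, rows and exact measured values to an estimate $\hat{\boldsymbol x}$.

Under the learning with errors (LWE) assumption, and in the parameter range (1) below, we show that efficient samplers lose the entire improvement of [3] for exact recovery in the worst case. There are networks with $\|\boldsymbol\alpha\|_2\le3$ for which $H$ rows suffice, yet efficient samplers, even adaptive ones, need $\Omega(n^{1-3/d})$ rows. When $d\ge\log n$, this is a constant fraction of all rows. Part of the improvement survives for approximate recovery, and we determine how much for nonadaptive samplers.

Our network converts its latent code into a seed of order $H$ bits. Most of its Fourier coefficients depend only on a shorter digest of the seed, and a small hidden set of frequencies carries the remaining information. Two signals with the same digest differ only at hidden frequencies. These frequencies therefore have large local coherence, and the scheme of [3] samples them. Under LWE, no efficient algorithm can locate them from the weights.

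**Prior Work.** Coherence-based sampling for nonlinear priors was also developed in [4, 5]. It has since been extended to Gaussian noise [6], Bernoulli selectors [7], conditional generators [8], infinite dimensions [9] and posterior sampling [10]. These guarantees are stated in terms of the true coherences or Christoffel function. The difficulty of computing these quantities is noted in [3, 7, 10], and [3, 4, 10] estimate them from random differences. We know of no earlier lower bound for efficient samplers in this setting.

The lower bounds of [11, 12] apply to arbitrary measurement matrices, so for ReLU networks they cannot exceed the Gaussian rate $O(H)$. Computational hardness is known for decoding with generative priors [13, 14] and for certifying the restricted isometry property [15]. Our obstruction is different: the information is lost during acquisition, and no later computation restores it.

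The cryptographic ingredients are standard. Lossy functions are due to Peikert and Waters [17]. We use the lossy LWE matrices of [18] with rounding as in [19], and the weights of each output are essentially a dual-Regev ciphertext [20]. Undetectable structure was planted in network weights in [21]. We also use the sawtooth networks of [22], and the device from [23, 24] of switching a network off where its simulation of Boolean gates is inexact.

**Notation.** $\mathcal R(G)$ is the range of $G$, $[n]=\{1,\dots,n\}$, and $\boldsymbol e_l$ is a canonical basis vector. Moduli of vectors and inequalities between vectors are entrywise. The symbols $C,c$ denote positive absolute constants that may change between occurrences.

## 2 Main Result

We use the decisional LWE assumption with polynomial modulus. Regev [16] showed that breaking LWE with these parameters would give quantum algorithms for worst-case approximate lattice problems.

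**Assumption (LWE).** For every constant $C$, the following holds for all large $\ell$, all $h\le\ell^C$ and all primes $q\in[\ell,\ell^C]$. Let $K\in\mathbb Z_q^{\ell\times h}$, $\boldsymbol c\in\mathbb Z_q^\ell$ and $\boldsymbol a\in\mathbb Z_q^h$ be uniform, and let $\boldsymbol\nu$ be $\mathcal N(0,\ell I_h)$ rounded to the nearest integer vector, all independent. No circuit of size $\ell^C$ distinguishes $(K,K^\top\boldsymbol c+\boldsymbol\nu\bmod q)$ from $(K,\boldsymbol a)$ with advantage above $\ell^{-C}$.

Throughout the lower bounds, $\gamma\in(0,1/2]$ is fixed, $n\to\infty$, and the other parameters may depend on $n$ subject to

$$k\ge2,\qquad n^\gamma\le kd\le n^{1-\gamma},\qquad d\ge36/\gamma. \tag{1}$$

**Theorem 2.1.** Let $F$ be the unitary DFT on an abelian group of order $n$, or any real orthogonal matrix. Assume (1). Let $\Lambda\ge1$ be a power of two and $R\ge1$ an integer, with $\Lambda RH\le n^{1-3/d}$. There is a random $(k,d,n)$-generative network $G$ with the following properties.

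**(a)** With probability $1-o(1)$,
$$\|\boldsymbol\alpha\|_2^2\le9\Lambda,\qquad n\|\boldsymbol\alpha\|_\infty^2\le17\Lambda R,$$
and some set of at most $\Lambda H$ rows determines every signal in $\mathcal R(G)$. Given the random choices used to build $G$, finding these rows and decoding take polynomially many arithmetic operations.

**(b)** Let $\boldsymbol x_0=G(\boldsymbol z)$, with $\boldsymbol z\sim\mathcal N(0,I_k)$ independent of $G$, be measured without noise. Then every decoder satisfies
$$\mathbb P\left(\|\hat{\boldsymbol x}-\boldsymbol x_0\|_2\le\frac{\|\boldsymbol x_0\|_2}{3\sqrt R}\right)\le\frac C\gamma\cdot\frac m{\Lambda RH}+o(1)$$
in each of these cases:

1. The sampler is efficient and nonadaptive, and LWE holds.
2. The sampler is the coherence heuristic of Section 3, with batch size at most $e^{c\gamma H}$.
3. The sampler is nonadaptive and $R=1$.

**(c)** If LWE holds, the bound in (b) holds for every efficient adaptive sampler, with $RH$ in place of $\Lambda RH$.

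The probability in (b) and (c) is over $G$, $\boldsymbol z$ and all coins. Part (a) and cases 2 and 3 use no hardness assumption.

**Remark 2.1.** Take $\Lambda=1$. The scheme of [3] recovers every signal from $O(H)$ rows. Efficient samplers need $\Omega(\gamma RH)$ rows, and uniform sampling already succeeds with $O(RH)$. For $k=\lceil n^\gamma\rceil$ with $\gamma<1/2$, $d=\lceil\log n\rceil$ and the largest admissible $R$, the gap is $O(n^\gamma\log^2n)$ against $\Omega(\gamma n)$.

**Remark 2.2.** It is asked in [3] whether the rate $k^2d^2$, for networks with $\|\boldsymbol\alpha\|_\infty\le C\sqrt{kd/n}$, can be lowered to $kd$. Case 3 with $kd/2<\Lambda\le kd$ shows that it cannot. Under (1), if $kdH\le n^{1-3/d}$, every nonadaptive sampler needs $\Omega(\gamma k^2d^2\log(en/k))$ rows on some such network.

## 3 The Coherence Heuristic

The heuristic of [3], for a single channel, draws a batch $\mathcal B=(\boldsymbol x_1,\dots,\boldsymbol x_B)$ of independent generated signals and computes

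$$\hat\alpha_j=\max_{\boldsymbol x,\boldsymbol x'\in\mathcal B,\ \boldsymbol x\ne\boldsymbol x'}\frac{|\boldsymbol f_j^*(\boldsymbol x-\boldsymbol x')|}{\|\boldsymbol x-\boldsymbol x'\|_2},\qquad p_j=\frac{\hat\alpha_j^2}{\|\hat{\boldsymbol\alpha}\|_2^2}.$$

It then draws $m$ rows independently from $\boldsymbol p$. If all batch points coincide, we set $\hat{\boldsymbol\alpha}=0$ and measure nothing. The number of arithmetic operations is polynomial in $n,d,B,m$. As in [3], we analyse the method in exact arithmetic.

Let $S\in\mathbb R^{m\times n}$ select the sampled rows. Let $D$ be diagonal, with entries $p_j^{-1/2}$ where $p_j>0$ and zero elsewhere. Put $A=m^{-1/2}SDF$, and let $\tilde D$ be the diagonal matrix with $\tilde DS=SD$. We decode by least squares over the generated signals that are compatible with the estimated coherences:

$$\mathcal V=\{\boldsymbol x\in\mathcal R(G):\ |F(\boldsymbol x-\boldsymbol x')|\le\|\boldsymbol x-\boldsymbol x'\|_2\,\hat{\boldsymbol\alpha}\ \text{ for all }\boldsymbol x'\in\mathcal B\}.$$

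**Theorem 3.1.** Let $G$ be any $(k,d,n)$-generative network, $F$ any unitary matrix, and $\delta,\varepsilon\in(0,1)$. Let $\boldsymbol x_0,\boldsymbol x_1,\dots,\boldsymbol x_B$ be i.i.d. from any distribution on $\mathcal R(G)$. Suppose that

$$B\ge6n/\varepsilon,\qquad m\ge C\,\frac{\|\boldsymbol\alpha\|_2^2}{\delta^2}\left(H+\log\frac2\varepsilon\right).$$

With probability at least $1-\varepsilon$, we have $\boldsymbol x_0\in\mathcal V$ and the following holds. For every $\boldsymbol\eta\in\mathbb C^m$ and $\boldsymbol b=m^{-1/2}SF\boldsymbol x_0+\boldsymbol\eta$, every $\hat{\boldsymbol x}\in\mathcal V$ that minimizes $\|A\boldsymbol x-\tilde D\boldsymbol b\|_2$ over $\mathcal V$ to within $\hat\varepsilon$ satisfies

$$\|\hat{\boldsymbol x}-\boldsymbol x_0\|_2\le\delta\|\boldsymbol x_0\|_2+3\|\tilde D\boldsymbol\eta\|_2+\tfrac32\hat\varepsilon.$$

The two theorems match up to the factor $\gamma$ and absolute constants.

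**Corollary 3.2.** Let $F$ be as in Theorem 2.1 and assume (1). Let $1\le\Lambda\le\Gamma$ and $0\le\delta\le1/3$, and suppose that

$$m_*:=H\min\{\Gamma,\Lambda/\delta^2\}\le n^{1-3/d}.$$

Consider the networks with $\|\boldsymbol\alpha\|_2^2\le9\Lambda$ and $n\|\boldsymbol\alpha\|_\infty^2\le17\Gamma$, with Gaussian codes and noiseless measurements.

1. With $Cm_*$ rows, uniform sampling or the heuristic, whichever corresponds to the minimum, achieves relative error $\delta$ with probability at least $0.9$ on every such network.
2. Assume LWE. For every efficient nonadaptive sampler with $m\le c\gamma m_*$, every decoder and all large $n$, some such network makes this probability less than $0.1$.

## 4 Conclusion

Under LWE and in the range (1), the efficient counterpart of the bound $\|\boldsymbol\alpha\|_2^2H$ of [3] is $H\min\{n\|\boldsymbol\alpha\|_\infty^2,\|\boldsymbol\alpha\|_2^2/\delta^2\}$. No efficient nonadaptive refinement of the two existing methods improves this worst case by more than a constant depending on $\gamma$.

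Our hard networks are artificial, and their ranges are finite unions of rays. We make no claim that trained networks behave like them. The result does show that an efficient version of [3] needs a hypothesis beyond coherence. Three questions remain open: whether hardness persists at depth two, whether the adaptive bound in Theorem 2.1(c) can be raised by a factor close to $\Lambda$, and when the decoder of Theorem 3.1 can be implemented efficiently.

## References

[1] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. ICML, 2017.

[2] A. Berk, S. Brugiapaglia, B. Joshi, Y. Plan, M. Scott, Ö. Yılmaz. A coherence parameter characterizing generative compressed sensing with Fourier measurements. arXiv:2207.09340.

[3] A. Berk, S. Brugiapaglia, Y. Plan, M. Scott, X. Sheng, Ö. Yılmaz. Model-adapted Fourier sampling for generative compressed sensing. arXiv:2310.04984.

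[4] B. Adcock, J. Cardenas, N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. arXiv:2306.00945.

[5] B. Adcock, J. Cardenas, N. Dexter. A unified framework for learning with nonlinear model classes from arbitrary linear samples. arXiv:2311.14886.

[6] Y. Plan, M. Scott, X. Sheng, Ö. Yılmaz. Denoising guarantees for optimized sampling schemes in compressed sensing. arXiv:2504.01046.

[7] Y. Plan, M. Scott, Ö. Yılmaz. Partially deterministic sampling for compressed sensing with denoising guarantees. arXiv:2604.04802.

[8] A. DeLise, N. Dexter. Active learning for conditional generative compressed sensing. arXiv:2605.05435.

[9] P. Angella, V. Pastore, M. Santacesaria. Infinite dimensional generative sensing. arXiv:2603.03196.

[10] J. Rowbottom, N. Huang, C.-B. Schönlieb, B. Adcock. Christoffel-DPS: Optimal sensor placement in diffusion posterior sampling for arbitrary distributions. arXiv:2605.06861.

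[11] Z. Liu, J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744.

[12] A. Kamath, S. Karmalkar, E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938.

[13] Q. Lei, A. Jalal, I. Dhillon, A. Dimakis. Inverting deep generative models, one layer at a time. NeurIPS, 2019.

[14] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[15] A. Bandeira, E. Dobriban, D. Mixon, W. Sawin. Certifying the restricted isometry property is hard. IEEE Trans. Inf. Theory, 2013.

[16] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.

[17] C. Peikert, B. Waters. Lossy trapdoor functions and their applications. STOC, 2008.

[18] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS, 2010.

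[19] J. Alwen, S. Krenn, K. Pietrzak, D. Wichs. Learning with rounding, revisited. CRYPTO, 2013.

[20] C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC, 2008.

[21] S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.

[22] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[23] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.

[24] S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022.

---

The appendices fix further notation, derive the theorems from five lemmas, and then prove the lemmas.

## A1 Additional Notation

This notation is used for Theorem 2.1, where $n$ is large. Fix a prime $q\in[2n^4,4n^4]$ and put

$$h=\lfloor\gamma H/400\rfloor,\qquad r=20h,\qquad \ell=\lfloor h/(4\log_2q)\rfloor,\qquad\tau=n^{-2}.$$

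Since $n^\gamma\le H\le n$, we have $n^{\gamma/2}\le\ell\le h\le n/800$ and $2^{h/4}/q\le q^\ell\le2^{h/4}$.

A *seed* is a vector $\boldsymbol u\in\{0,1\}^h$, and a *band* is a string $\lambda\in\{0,1\}^{\log_2\Lambda}$. A *slot* is an element of the disjoint union $I$ of

$$I_0=[\ell]\times[\lceil\log_2q\rceil]\qquad\text{and}\qquad I_1=[r]\times[R].$$

As $|I_0|\le h/2$, the number $M=|I|$ satisfies

$$rR\le M\le\tfrac{41}{40}rR,\qquad \Lambda M\le n^{1-3/d}/38. \tag{2}$$

There are at least $n/2$ real unit vectors whose images under $F$ have disjoint supports. For the DFT, normalize $\boldsymbol f_j+\boldsymbol f_{-j}$ for each set $\{j,-j\}$. For real $F$, take its rows. Normalized sums of disjoint groups of $\lfloor n/(2\Lambda M)\rfloor$ such vectors give real orthonormal vectors $\boldsymbol\psi_{\lambda,i}$, one for each band and slot, such that

$$\text{the }F\boldsymbol\psi_{\lambda,i}\text{ have disjoint supports},\qquad\|F\boldsymbol\psi_{\lambda,i}\|_\infty^2\le4\Lambda M/n. \tag{3}$$

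Row $j$ *belongs to* $(\lambda,i)$ if $\boldsymbol f_j^*\boldsymbol\psi_{\lambda,i}\ne0$. On the span of these vectors, such a row measures a known nonzero multiple of the coefficient of $\boldsymbol\psi_{\lambda,i}$. Rows that belong to no pair measure zero.

For real $y$, let $\theta(y)=\operatorname{dist}(y,2\mathbb Z)$. Set $\operatorname{bit}(y)=1$ if $\theta(y)>1/2$, and $\operatorname{bit}(y)=0$ otherwise. The *margin* of $y$ is $|\theta(y)-\frac12|=\operatorname{dist}(y,\mathbb Z+\frac12)$. When the margin is positive, $\operatorname{bit}(y)$ is the parity of the integer nearest to $y$. We write $\oplus$ for addition modulo 2.

## A2 Proof of Theorem 2.1

Given $\boldsymbol a_i\in\{0,\dots,q-1\}^h$ and $o_i\in[0,q)\cap\frac14\mathbb Z$ for $i\in I$, define

$$y_i(\boldsymbol u)=\frac{2(\langle\boldsymbol a_i,\boldsymbol u\rangle+o_i)}q,\qquad X(\lambda,\boldsymbol u)=\sum_{i\in I}(-1)^{\operatorname{bit}(y_i(\boldsymbol u))}\boldsymbol\psi_{\lambda,i}.$$

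Call $\boldsymbol u$ *safe* if every $y_i(\boldsymbol u)$ has margin greater than $\tau$. We first build a network that outputs only multiples of these vectors. The statement must hold for every input, because $\boldsymbol\alpha$ is a supremum.

**Lemma A2.1 (A Network Whose Range Is a Union of Rays).** Put $t=n|z_k|$. There are maps $\lambda(\boldsymbol z)$ and $\boldsymbol u(\boldsymbol z)$, and for each choice of $(\boldsymbol a_i,o_i)_{i\in I}$ a $(k,d,n)$-generative network $G$, with these properties.

1. For every $\boldsymbol z$, either $G(\boldsymbol z)=0$, or $\boldsymbol u(\boldsymbol z)$ is safe and $G(\boldsymbol z)$ is a positive multiple of $X(\lambda(\boldsymbol z),\boldsymbol u(\boldsymbol z))$.
2. A Gaussian $\boldsymbol z$ can be coupled with a uniform pair $(\lambda,\boldsymbol u)$ independent of $t$ so that, outside an event of probability $o(1)$, we have $G(\boldsymbol z)=tX(\lambda,\boldsymbol u)$ whenever all $y_i(\boldsymbol u)$ have margin at least $2\tau$.
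3. The maps, the coupling, the exceptional event and the last layer do not depend on $(\boldsymbol a_i,o_i)$. The other weights are rational and computable in polynomial time.

**The random weights.** Make the following choices, independently except as indicated.

- Let $K\in\mathbb Z_q^{\ell\times h}$ be uniform. We call $K\boldsymbol u\bmod q$ the *digest* of $\boldsymbol u$.
- Let $J\subseteq I_1$ contain one uniformly chosen slot from each of the $r$ sets $\{l\}\times[R]$. These are the *hidden* slots.
- Let $\boldsymbol\mu_i\in\{0,1\}^h$ be uniform for $i\in J$, and zero for all other slots.
- For $i\in I_1$, let $\boldsymbol c_i\in\mathbb Z_q^\ell$ and $o_i\in\{0,\dots,q-1\}$ be uniform, and let $\boldsymbol\nu_i$ be as in the LWE assumption.
- For $i=(l,l')\in I_0$, let $\boldsymbol c_i=2^{l'-1}\boldsymbol e_l$, $o_i=3q/4$ and $\boldsymbol\nu_i=0$.

Let $G$ be the network of Lemma A2.1 for

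$$\boldsymbol a_i=K^\top\boldsymbol c_i+\boldsymbol\nu_i+\tfrac{q-1}2\boldsymbol\mu_i\bmod q.$$

For every seed, safe or not, define

$$\xi_i(\boldsymbol u)=\operatorname{bit}\!\left(\frac{2(\langle\boldsymbol c_i,K\boldsymbol u\rangle+o_i)}q\right)\oplus\langle\boldsymbol\mu_i,\boldsymbol u\rangle,\qquad Y(\lambda,\boldsymbol u)=\sum_{i\in I}(-1)^{\xi_i(\boldsymbol u)}\boldsymbol\psi_{\lambda,i}.$$

For $i\notin J$, the bit $\xi_i(\boldsymbol u)$ depends on the seed only through its digest.

**Lemma A2.2 (Geometry of the Range).** With probability $1-o(1)$, the following event $E$ holds.

- (E1) $X(\lambda,\boldsymbol u)=Y(\lambda,\boldsymbol u)$ for every band and every safe seed.
- (E2) For every nonzero seed $\boldsymbol u$, the number of $i\in J$ with $\langle\boldsymbol\mu_i,\boldsymbol u\rangle$ odd lies in $[r/4,3r/4]$.
- (E3) Whenever $K\boldsymbol u\ne K\boldsymbol u'$, the number of $i\in I_1$ with $\xi_i(\boldsymbol u)\ne\xi_i(\boldsymbol u')$ lies in $[rR/4,3rR/4]$.

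Moreover, under the coupling of Lemma A2.1, $G(\boldsymbol z)=tX(\lambda,\boldsymbol u)=tY(\lambda,\boldsymbol u)$ with probability $1-o(1)$.

**Proof of (a).** Assume $E$. The sum of $Y(\lambda,\boldsymbol u)$ and $Y(\lambda,\boldsymbol u')$ is supported on the slots where their signs agree, and the difference on the slots where they disagree. Each has coefficients of constant modulus on its support. A unit vector in their span therefore has squared coefficient at slot $i$ at most the reciprocal of the size of whichever of these two sets contains $i$.

If the digests differ, both sets have size at least $rR/4$ by (E3). If the seeds differ but the digests agree, then by (E2) the disagreement set is a subset of $J$ with size in $[r/4,3r/4]$. The agreement set then has size at least $rR/4$. If the seeds are equal, all slots agree. So every $\boldsymbol v$ in the span satisfies

$$\langle\boldsymbol v,\boldsymbol\psi_{\lambda,i}\rangle^2\le\|\boldsymbol v\|_2^2\cdot\begin{cases}4/r&\text{if }i\in J,\ \boldsymbol u\ne\boldsymbol u'\text{ and }K\boldsymbol u=K\boldsymbol u',\\4/(rR)&\text{otherwise.}\end{cases} \tag{4}$$

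By Lemma A2.1(1), (E1) and positive homogeneity, $\mathcal R(G)$ consists of the origin and rays through vectors $Y(\lambda,\boldsymbol u)$. Each element of $\Delta(\mathcal T)$ thus lies in the span of two such vectors, and its component in each band satisfies (4). Using (2) and (3),

$$\|\boldsymbol\alpha\|_2^2\le\Lambda\left(r\cdot\frac4r+M\cdot\frac4{rR}\right)\le9\Lambda,\qquad n\|\boldsymbol\alpha\|_\infty^2\le\frac{16\Lambda M}r\le17\Lambda R.$$

For recovery, measure one row belonging to each $(\lambda,i)$ with $i\in I_0\cup J$. This uses at most $21\Lambda h\le\Lambda H$ rows. If all values vanish, the signal is zero. Otherwise they reveal its band, its scale, and $\xi_i(\boldsymbol u)$ for $i\in I_0\cup J$.

Write the digest as $\boldsymbol w\in\{0,\dots,q-1\}^\ell$. For $i=(l,l')\in I_0$, the bit $\xi_i(\boldsymbol u)=\operatorname{bit}(2^{l'}w_l/q+3/2)$ is the $l'$-th binary digit of $w_l/q$. These digits determine $\boldsymbol w$. We can then compute $\langle\boldsymbol\mu_i,\boldsymbol u\rangle\bmod2$ for each $i\in J$. By (E2) the $\boldsymbol\mu_i$ span $\mathbb F_2^h$, so Gaussian elimination gives $\boldsymbol u$, and hence the signal. This proves (a).

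**Proof of (b) and (c).** Run the sampler on $tX(\lambda,\boldsymbol u)$. Let $Z$ be the number of distinct $i\in J$ such that some selected row belongs to $(\lambda,i)$, where $\lambda$ is the band of this signal. Recovery requires $Z$ to be large.

**Lemma A2.3 (Recovery Requires Hidden Slots).** For every sampler and decoder, the probability in Theorem 2.1(b) is at most $\mathbb P(Z>h/4)+o(1)$.

An efficient sampler finds hidden slots no more often than by chance.

**Lemma A2.4 (Hidden Slots Cannot Be Found).** Under LWE, every efficient sampler satisfies $\mathbb P(Z>h/4)\le4m/(Rh)+o(1)$. If it is nonadaptive, the bound improves to $4m/(\Lambda Rh)+o(1)$.

Since $h\ge c\gamma H$, these lemmas prove (c) and case 1 of (b).

In case 3, the selected rows are independent of the uniform band $\lambda$, and each row belongs to at most one band. Hence $\mathbb EZ\le m/\Lambda$, and Markov's inequality with Lemma A2.3 gives the claim.

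In case 2, choose $c$ so that $B\le2^{h/10}$. The seeds of the batch are independent of $K$, and two distinct seeds share a digest with probability $q^{-\ell}$. Such a collision occurs in the batch with probability at most $B^2q2^{-h/4}=o(1)$.

Condition on a network satisfying $E$ and a batch with no collision. Let $P_{\lambda,i}$ be the sum of $\hat\alpha_j^2$ over the rows belonging to $(\lambda,i)$. By (3), this is the maximum of $\langle\boldsymbol v,\boldsymbol\psi_{\lambda,i}\rangle^2$ over the normalized batch differences $\boldsymbol v$. The component of any such $\boldsymbol v$ in band $\lambda$ has squared norm at most $\sum_{i'}P_{\lambda,i'}$, and the second case of (4) applies to it. Therefore

$$P_{\lambda,i}\le\frac4{rR}\sum_{i'\in I}P_{\lambda,i'}.$$

Summing over $i\in J$ and all bands shows that $\boldsymbol p$ gives mass at most $4/R$ to the rows of hidden slots. The band of the signal is uniform and independent of the selected rows, so the conditional mean of $Z$ is at most $4m/(\Lambda R)$. Markov's inequality and Lemma A2.3 finish the proof. ∎

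## A3 Proof of Theorem 3.1 and Corollary 3.2

We need a lower isometry bound for those differences whose Fourier coefficients lie under a given envelope.

**Lemma A3.1 (Lower Isometry under an Envelope).** Let $\boldsymbol\kappa\in\mathbb R^n$ be nonnegative and nonzero. Form $A=m^{-1/2}SDF$ with $p_j=\kappa_j^2/\|\boldsymbol\kappa\|_2^2$. If $m\ge C\|\boldsymbol\kappa\|_2^2(H+\log(2/\varepsilon))$, then with probability at least $1-\varepsilon/2$,

$$\|\boldsymbol v\|_2\le\sqrt2\,\|A\boldsymbol v\|_2\quad\text{for all }\boldsymbol v\in\mathcal T\text{ with }|F\boldsymbol v|\le\|\boldsymbol v\|_2\,\boldsymbol\kappa.$$

**Proof of Theorem 3.1.** Compute the estimated coherences of the extended list $\boldsymbol x_0,\dots,\boldsymbol x_B$. Call an index *exceptional* if deleting it lowers one of these coherences, or if its point has strictly smaller norm than all the others. For each row $j$, only the two members of a fixed maximizing pair can lower entry $j$. So at most $2n+1$ indices are exceptional. By symmetry, index $0$ is exceptional with probability at most $(2n+1)/(B+1)\le\varepsilon/2$.

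Condition on a list in which index $0$ is not exceptional. Then $\boldsymbol x_0\in\mathcal V$, and some $\boldsymbol x'\in\mathcal B$ has $\|\boldsymbol x'\|_2\le\|\boldsymbol x_0\|_2$. If $\hat{\boldsymbol\alpha}=0$, then $\mathcal V=\{\boldsymbol x_0\}$ and we are done. Otherwise apply Lemma A3.1 with $\boldsymbol\kappa=5\hat{\boldsymbol\alpha}/\delta$. Its condition on $m$ holds because $\hat{\boldsymbol\alpha}\le\boldsymbol\alpha$.

Let $\boldsymbol v=\hat{\boldsymbol x}-\boldsymbol x_0$. We may assume $\|\boldsymbol v\|_2>\delta\|\boldsymbol x_0\|_2$. Since $\hat{\boldsymbol x},\boldsymbol x_0\in\mathcal V$,

$$|F\boldsymbol v|\le(\|\hat{\boldsymbol x}-\boldsymbol x'\|_2+\|\boldsymbol x_0-\boldsymbol x'\|_2)\hat{\boldsymbol\alpha}\le(\|\boldsymbol v\|_2+4\|\boldsymbol x_0\|_2)\hat{\boldsymbol\alpha}\le\|\boldsymbol v\|_2\,\boldsymbol\kappa.$$

Also $\tilde D\boldsymbol b=A\boldsymbol x_0+\tilde D\boldsymbol\eta$ and $\boldsymbol x_0$ is feasible, so $\|A\boldsymbol v\|_2\le2\|\tilde D\boldsymbol\eta\|_2+\hat\varepsilon$. The lemma gives $\|\boldsymbol v\|_2\le3\|\tilde D\boldsymbol\eta\|_2+\frac32\hat\varepsilon$. ∎

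**Proof of Corollary 3.2.** If $\Gamma\le\Lambda/\delta^2$, apply Lemma A3.1 with every $\kappa_j=\sqrt{17\Gamma/n}$. It shows that $Cm_*$ uniform rows are injective on $\mathcal R(G)$ with probability at least $0.9$. Otherwise apply Theorem 3.1 with $\varepsilon=0.1$.

For the lower bound, let $\Lambda'$ be the largest power of two not exceeding $\Lambda$, and let $R=\lfloor\min\{\Gamma/\Lambda,1/(9\delta^2)\}\rfloor$. Then

$$\Lambda'R\le\Gamma,\qquad \delta\le1/(3\sqrt R),\qquad m_*/36\le\Lambda'RH\le m_*.$$

The network of Theorem 2.1 for $(\Lambda',R)$ lies in the stated class with probability $1-o(1)$. For small $c$, the success probability averaged over this network is at most $0.05+o(1)$. Hence it is below $0.1$ for some network in the class. ∎

## A4 Proof of the Lemmas

**Proof of Lemma A2.1.**

*A gate.* For an integer $W\ge2$ and $y\in[0,1]$,

$$\theta(Wy)=\sigma(Wy)+2\sum_{l=1}^{W-1}(-1)^l\sigma(Wy-l).$$

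Also $\theta(W\theta(y))=\theta(Wy)$ for all real $y$, because $\theta(y)\in\pm y+2\mathbb Z$. Starting from $y/W^s$, a network with biases and $s$ hidden layers of width $W$ therefore computes $\theta(y)$ on $[0,W^s]$. With $\vartheta=\theta(y)-\frac12$, one more layer of width five computes a *soft bit* $\chi$ and an *alarm* $\omega$:

$$\chi=\frac{\sigma(\vartheta+\tau)-\sigma(\vartheta-\tau)}{2\tau},\qquad\omega=\frac{\sigma(\vartheta+2\tau)-2\sigma(\vartheta)+\sigma(\vartheta-2\tau)}\tau=\sigma\!\left(2-\frac{|\vartheta|}\tau\right).$$

Always $0\le\chi\le1$ and $\omega\ge0$. If $\omega<1$, the margin of $y$ exceeds $\tau$ and $\chi=\operatorname{bit}(y)$. If the margin is at least $2\tau$, then $\omega=0$. We take $s=\lfloor d/2\rfloor-3$, which is at least $d/3$.

*Removing biases.* The first hidden layer holds $\sigma(\pm z_l)$ for $l\in[k]$. The second holds $t$, and $\sigma(|z_l|)$ and $\sigma(|z_l|-t)$ for $l<k$. It thus provides $\min\{|z_l|,t\}$ as a linear function of its neurons. We describe the remaining layers as a network $G_0$ with biases and inputs $\bar z_l=\min\{|z_l|/t,1\}$. Carry $t$ through these layers and multiply every bias by $t$. The resulting network has no biases, and it outputs $tG_0(\bar{\boldsymbol z})$ when $t>0$ and zero when $t=0$.

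*First round of gates.* Let $L=\lfloor\frac{\gamma d}{12}\log_2n\rfloor$ and consider the arguments $2^{l'}n^3\bar z_l$ for $l\in[k-1]$ and $l'\in[L]$. Their number is at least $\frac\gamma{48}kd\log_2n\ge\gamma H/48$, which exceeds $h+\log_2\Lambda$. Fix $h+\log_2\Lambda$ of them. Their bits define $\boldsymbol u(\boldsymbol z)$ and $\lambda(\boldsymbol z)$, which we set to zero if $t=0$.

Apply a gate with $W=\lceil n^{\gamma/2}\rceil$ to each chosen argument. This is allowed because $d\ge36/\gamma$ gives $2^Ln^3\le n^{\gamma d/6}\le W^s$. Denote the soft bits by $\tilde{\boldsymbol u}$ and $\tilde\lambda$. These layers have width $O(n^{1-\gamma/2}\log n)\le n$.

*Second round of gates.* For each $i\in I$, apply a gate with $W=\lceil n^{3/d}\rceil$ to $y_i(\tilde{\boldsymbol u})$, obtaining a soft bit $\chi_i$. This is allowed because $0\le y_i(\tilde{\boldsymbol u})\le2(h+1)\le n\le W^s$. Carry forward $\tilde\lambda$ and the sum of the first-round alarms, all of which are nonnegative. By (2), the width is at most $5Mn^{3/d}+\log_2\Lambda+2\le n$.

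*Output.* Let $\beta$ be the sum of all alarms from both rounds. For each band $\lambda$, let $\rho_\lambda=\|\tilde\lambda-\lambda\|_1$. This is affine in $\tilde\lambda$, since $\tilde\lambda$ lies in the unit cube and $\lambda$ is a vertex. A last hidden layer of $\Lambda(M+1)\le n$ neurons gives

$$G_0=\sum_\lambda\sum_{i\in I}\big[\sigma(1-\beta-\rho_\lambda)-2\sigma(\chi_i-\beta-\rho_\lambda)\big]\boldsymbol\psi_{\lambda,i}.$$

There are $2s+5\le d-1$ hidden layers. Add an identity layer if necessary, and pad narrow layers to width $k$ with zero neurons. Property 3 is clear from the construction and from the coupling below.

If $\beta\ge1$, every term vanishes. If $\beta<1$, every alarm is below one. The first-round bits are then exact, the seed is safe, and the second-round bits are exact. Every band other than $\lambda(\boldsymbol z)$ has $\rho_\lambda\ge1$ and contributes nothing. Hence

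$$G(\boldsymbol z)=t(1-\beta)X(\lambda(\boldsymbol z),\boldsymbol u(\boldsymbol z)), \tag{5}$$

which proves property 1.

*Gaussian codes.* Given $t$, the variables $n^3|z_l|/t$ for $l<k$ are independent. Each has a nonincreasing density on $[0,\infty)$ bounded by $t/n^3$. Comparing a sum with an integral shows that its fractional part has density at most $1+t/n^3$. The fractional part is therefore within $t/n^3$ of uniform in total variation. We can couple these fractional parts with i.i.d. uniform $\zeta_l\in[0,1)$, independent of $t$, so that they all agree except with probability $k\,\mathbb Et/n^3=o(1)$. Also $\mathbb P(|z_l|>t)=\frac2\pi\arctan\frac1n\le\frac1n$, so no input is clipped except with probability $k/n=o(1)$.

Outside these events, the first-round arguments equal $2^{l'}\zeta_l$ modulo 2. Almost surely, $\operatorname{bit}(2^{l'}\zeta_l)$ is the sum modulo 2 of binary digits $l'$ and $l'+1$ of $\zeta_l$. These bits are independent and fair, and we use them to define $(\lambda,\boldsymbol u)$. Each argument has margin below $2\tau$ with probability $4\tau$, so all first-round alarms vanish except with probability $4n\tau=o(1)$. If all $y_i(\boldsymbol u)$ also have margin at least $2\tau$, then $\beta=0$, and (5) gives property 2. ∎

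**Proof of Lemma A2.2.** With probability at least $1-2Mhe^{-\ell/2}=1-o(1)$, every $\|\boldsymbol\nu_i\|_\infty\le\ell$. Modulo 2,

$$y_i(\boldsymbol u)\equiv\frac{2(\langle\boldsymbol c_i,K\boldsymbol u\rangle+o_i)}q+\langle\boldsymbol\mu_i,\boldsymbol u\rangle+\frac{\langle2\boldsymbol\nu_i-\boldsymbol\mu_i,\boldsymbol u\rangle}q.$$

The last term has modulus at most $h(2\ell+1)/q\le\tau$. For a safe seed, removing it keeps the margin positive and leaves the nearest integer unchanged. The middle term is an integer. This proves (E1).

For a fixed nonzero seed, the $r$ parities in (E2) are independent and fair. By Hoeffding's inequality and a union bound, (E2) fails with probability at most $2^{h+1}e^{-r/8}=o(1)$.

For (E3), condition on $K$, $J$ and the $\boldsymbol\mu_i$, and fix seeds with $K\boldsymbol u\ne K\boldsymbol u'$. Since $q$ is prime, the pairs

$$(\langle\boldsymbol c_i,K\boldsymbol u\rangle+o_i,\ \langle\boldsymbol c_i,K\boldsymbol u'\rangle+o_i),\qquad i\in I_1,$$

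are independent and uniform on $\mathbb Z_q^2$. The fraction of residues $a$ with $\operatorname{bit}(2a/q)=1$ is within $1/q$ of $1/2$. So the events $\xi_i(\boldsymbol u)\ne\xi_i(\boldsymbol u')$ are independent, with probabilities in $[0.45,0.55]$. Hoeffding's inequality bounds the failure probability for this pair by $2e^{-0.08rR}\le2e^{-1.6h}$. The sum over at most $4^h$ pairs is $o(1)$.

Finally, fix $\boldsymbol u\ne0$. Modulo 1, each $y_i(\boldsymbol u)$ is uniform on $q$ equally spaced points. For $i\in I_1$ this follows from the uniformity of $o_i$, and for $i\in I_0$ from that of $K\boldsymbol u$. Its margin is therefore below $2\tau$ with probability at most $4\tau+1/q$. A union bound over the $M\le n$ slots, together with $\mathbb P(\boldsymbol u=0)=2^{-h}$, Lemma A2.1(2) and (E1), proves the last assertion. ∎

**Proof of Lemma A2.3.** By Lemma A2.2, we may take the signal to be $tY(\lambda,\boldsymbol u)$ and assume $E$, at a cost of $o(1)$. Condition on all choices made in building $G$, on $t$ and $\lambda$, and on all coins. The seed is still uniform, and the run is a deterministic function of it.

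By (E2) and (E3), distinct seeds give signals that differ in at least $r/4$ signs, and hence are at distance at least $t\sqrt r$. By (2), the permitted error is

$$\frac{t\sqrt M}{3\sqrt R}<\frac{t\sqrt r}2.$$

Each estimate $\hat{\boldsymbol x}$ is therefore successful for at most one seed.

The entire run, adaptive or not, can be reconstructed from the digest and the list of bits $\xi_i(\boldsymbol u)$ at the hidden slots, in the order they are first measured. When $Z\le h/4$, pad this list to length $\lfloor h/4\rfloor$. Such runs produce at most $q^\ell2^{h/4}\le2^{h/2}$ different estimates. So the event that the decoder succeeds and $Z\le h/4$ has conditional probability at most $2^{-h/2}$. ∎

**Proof of Lemma A2.4.** Consider the following test on $K$ and vectors $(\tilde{\boldsymbol a}_i)_{i\in I_1}$.

1. Draw $J$, the $\boldsymbol\mu_i$ and the $o_i$.
2. Set $\boldsymbol a_i=\tilde{\boldsymbol a}_i+\frac{q-1}2\boldsymbol\mu_i\bmod q$ for $i\in I_1$, compute $\boldsymbol a_i$ for $i\in I_0$ from $K$, and build the network.
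3. Draw $t,\lambda,\boldsymbol u$, run the sampler on $tX(\lambda,\boldsymbol u)$, and accept if $Z>h/4$.

If $\tilde{\boldsymbol a}_i=K^\top\boldsymbol c_i+\boldsymbol\nu_i$, the test accepts with exactly the probability we wish to bound.

Suppose instead that the $\tilde{\boldsymbol a}_i$ are independent and uniform. Then the weights, and hence the signal and the whole run, are independent of $J$. Each slot of $I_1$ lies in $J$ with probability $1/R$, so $\mathbb EZ\le m/R$. For a nonadaptive sampler the rows are also independent of $\lambda$, so $\mathbb EZ\le m/(\Lambda R)$. By Markov's inequality, the test accepts with probability at most $4m/(Rh)$ in general, and at most $4m/(\Lambda Rh)$ for a nonadaptive sampler.

Let $\pi$ be the absolute difference between the acceptance probabilities in these two situations. Replace the $rR\le n$ vectors $\tilde{\boldsymbol a}_i$ by uniform ones, one at a time. Some step changes the acceptance probability by at least $\pi/n$. This gives a distinguisher for a single LWE instance $(K,\tilde{\boldsymbol a}_i)$, because the other vectors can be generated from $K$.

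By averaging, fix all of the distinguisher's internal randomness, including $t$, without reducing its advantage. Every measured value is then one of the fixed numbers $0$ and $\pm t\boldsymbol f_j^*\boldsymbol\psi_{\lambda,i}$. Their roundings, the rounded last layer and the table of Fourier supports can be wired into a circuit. By Lemma A2.1(3) and the efficiency of the sampler, this circuit has size $n^{O(1)}$. Since $\ell\ge n^{\gamma/2}$, its size and the parameters $h,q$ are all $\ell^{O(1)}$. The LWE assumption gives $\pi\le n\ell^{-C}$ for every constant $C$ and all large $n$, so $\pi=o(1)$. ∎

**Proof of Lemma A3.1.** We use [2, Lemma A.6], as restated in [3]: $\mathcal R(G)$ is a union of at most $N$ polyhedral cones of dimension at most $k$, where $\log N\le k(d-1)\log(2e\bar k/k)$ and $\bar k\le n$ is the geometric mean of the hidden widths. Thus $\log N\le2H$, and $\mathcal T$ is covered by $N^2$ subspaces of dimension at most $2k$.

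For one such subspace $\mathcal U$, put

$$\mathcal K=\{\boldsymbol v\in\mathcal U:\|\boldsymbol v\|_2\le1,\ |F\boldsymbol v|\le\boldsymbol\kappa\},\qquad Q(\boldsymbol v)=\|A\boldsymbol v\|_2^2-\|\boldsymbol v\|_2^2.$$

The set $\mathcal K$ is compact, convex and symmetric. A volume comparison in its span gives $\mathcal N\subseteq\mathcal K$ with $|\mathcal N|\le17^{2k}$ and $\mathcal K\subseteq\mathcal N+\frac18\mathcal K$.

For $\boldsymbol v\in\mathcal K$, the quantity $\|A\boldsymbol v\|_2^2$ is an average of $m$ independent variables in $[0,\|\boldsymbol\kappa\|_2^2]$ with mean $\|\boldsymbol v\|_2^2\le1$. Bernstein's inequality gives

$$\mathbb P(|Q(\boldsymbol v)|>1/4)\le2\exp\!\left(-\frac m{40\|\boldsymbol\kappa\|_2^2}\right).$$

By a union bound, with probability at least $1-\varepsilon/2$ we have $|Q|\le1/4$ on the nets of all the subspaces.

On this event, let $\Theta=\sup_{\mathcal K}|Q|$. The symmetric bilinear form of $Q$ equals $Q(\frac{\boldsymbol v+\boldsymbol v'}2)-Q(\frac{\boldsymbol v-\boldsymbol v'}2)$, so it is bounded by $2\Theta$ on $\mathcal K\times\mathcal K$. Given $\boldsymbol v\in\mathcal K$, choose $\boldsymbol v'\in\mathcal N$ with $\boldsymbol v-\boldsymbol v'\in\frac18\mathcal K$. Then $Q(\boldsymbol v)-Q(\boldsymbol v')$ is the value of the form at $(\boldsymbol v-\boldsymbol v',\boldsymbol v+\boldsymbol v')\in\frac18\mathcal K\times2\mathcal K$, so its modulus is at most $\Theta/2$. Hence $\Theta\le\frac14+\frac\Theta2$, which gives $\Theta\le\frac12$.

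Every nonzero $\boldsymbol v$ in the statement has $\boldsymbol v/\|\boldsymbol v\|_2$ in one of the sets $\mathcal K$. Therefore $\|A\boldsymbol v\|_2^2\ge\frac12\|\boldsymbol v\|_2^2$. ∎
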